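# Finite Convergence of the Simplex Method for Second-Order Cone Programming Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplex-type method for linear second-order cone programming may need infinitely many pivots. It is proved that no algorithm can tell from the starting point whether finitely many suffice. Three fixed problems with rational data are constructed. The first concerns Dantzig's rule; its cones have dimension at most three, and all non-optimal iterates are regular extreme points. The other two have irregular extreme points and concern every method that moves by straight segments on the boundary of the feasible set. In the second problem all infinite sequences of improving edges converge linearly to the unique solution. Nevertheless, it is undecidable whether a given extreme point is at finite edge distance from the solution, and the finite distances have no computable bound. In the third problem it is undecidable whether the objective can be brought within 1 of its optimal value.

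**Keywords:** Second-order cone programming · Simplex-type method · Finite and infinite convergence · Undecidability · Hirsch bound

## 1 Introduction

Second-order cone programming (SOCP) is the minimization of a linear function over an affine section of a product of Lorentz cones [1]. It contains linear programming (LP), and the theory of interior point methods covers both problems [2]. The simplex method has been harder to carry over, because the feasible set usually has a continuum of extreme points.

A simplex-type scheme for general cones is due to Pataki [3]. Muramatsu [4] gave a pivoting procedure for a class of problems with one second-order cone. Hayashi, Okuno and Ito [5] applied an exchange method to a semi-infinite reformulation. Our starting point is the primal method of Zhadan [6], in which the entering direction comes from the spectral decomposition of a dual slack. That paper treats *regular* extreme points and distinguishes finite from infinite convergence. It gives no way of recognizing which of the two occurs, and it leaves pivoting at *irregular* extreme points open.

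For LP the corresponding questions are decidable. Predicting the path of the simplex method is NP-hard, and even PSPACE-complete, for certain rules, including Dantzig's [7–9]. Any two vertices are joined by quasi-polynomially many edges [10, 11], although a shortest monotone path is NP-hard to find [12, 13]. For a general convex body, Larman and Rogers [14] obtained monotone paths in the one-skeleton, but these paths may be curved.

Here it is shown that for SOCP both questions left by [6] run into undecidability. In each of the following results the problem is fixed, and only the starting point varies.

- For the method of [6] with Dantzig's rule, finite convergence is undecidable. This holds even though all non-optimal iterates are regular and the objective values always tend to the optimum (Theorem 1).
- At irregular points, no rule that uses straight steps on the boundary avoids the difficulty. It is undecidable whether finitely many such steps can reach the solution. When they can, their number has no computable bound, so no analogue of the Hirsch or Kalai–Kleitman bound holds for these steps. This happens on a problem where every edge-following rule converges linearly from every extreme point (Theorem 2).
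- For the same class of steps, it is undecidable whether the optimal value can be approached within a constant (Theorem 3).

To our knowledge, these are the first undecidability results for simplex-type methods in SOCP. Several ingredients come from elsewhere. We use Minsky's counter machines [15]. The simulation of machines by piecewise linear maps and by piecewise constant direction fields is classical [16, 17]. A common offset that removes subtraction from a $(\max,+,-)$-circuit was used in [18] to study value iteration. The passage from polynomials to max-plus expressions by logarithms was applied to interior point methods in [19].

Section 2 fixes the notions used. In Sect. 3 a counter machine is simulated by max-plus maps in a way that tolerates errors. This simulation is realized at regular extreme points in Sect. 4 and at irregular ones in Sect. 5.

## 2 The Problem and Basic Notions

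For $y=[y^0;\bar y]\in\mathbb R\times\mathbb R^{n-1}$ put $\theta(y)=y^0-\|\bar y\|$, where $\|\cdot\|$ is the Euclidean norm. The Lorentz cone is $K^n=\{y:\theta(y)\ge0\}$; in particular, $K^1=\mathbb R_+$. Its nonzero proper faces are rays. We consider the problem

$$\min\sum_{i=1}^r\langle c_i,x_i\rangle,\qquad \sum_{i=1}^rA_ix_i=b,\qquad x_i\in K^{n_i},\tag{1}$$

with $m$ independent equations, and its dual

$$\max\,\langle b,u\rangle,\qquad y_i=c_i-A_i^Tu\in K^{n_i}.\tag{2}$$

A block $x_i$ is *nonbasic* if it is zero, *facet* if it is a nonzero boundary point of its cone, and *interior* otherwise. At an extreme point $x$, the smallest face of the product cone containing $x$ has dimension at most $m$. As in [6], the point is *regular* if this dimension equals $m$, and *irregular* otherwise.

We need the pivot of [6] only at regular points without interior blocks. Such a point has $m$ facet blocks, and the corresponding vectors $A_ix_i$ are linearly independent. The equations $\langle y_i,x_i\rangle=0$ therefore determine $u$. A nonbasic block $k$ with $\theta(y_k)<0$ enters along the frame vector $[1;-\bar y_k/\|\bar y_k\|]$, or along $1$ if $n_k=1$. The facet blocks are rescaled so that the equations in (1) are preserved, and the longest feasible step is taken. *Dantzig's rule* selects a nonbasic block with the smallest $\theta(y_k)$, ties being broken arbitrarily.

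For statements about all pivot rules we use a geometric notion.

**Definition 1.** An *edge* is a one-dimensional face of the feasible set. A *boundary path* is a polygonal line whose segments lie in the relative boundary of the feasible set.

Every sequence of edges is a boundary path. So is every sequence of line searches within proper faces. A boundary path need not be monotone, and its corners need not be extreme points.

Below, $\mathbf 1$ is a vector of ones. Inequalities, products, powers and logarithms of vectors are taken componentwise.

## 3 Simulation of a Counter Machine

A two-counter machine has finitely many states and two nonnegative integer counters $n_1,n_2$. In each state it tests one counter for zero. Depending on the outcome, it passes to a prescribed state and adds prescribed numbers from $\{-1,0,1\}$ to the counters. It starts with $n_1=N\ge1$ and $n_2=0$, and it never leaves its halting state.

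Let $H(N)\le\infty$ be the number of steps needed to reach the halting state. By [15] there is a machine for which the set $\{N:H(N)<\infty\}$ is undecidable. We fix such a machine, with $H(N)\ge2$ for all $N$. No computable function bounds the finite values of $H$, since such a bound would decide this set.

The configuration after $j$ steps is encoded by

$$\Gamma_j=[0;\,1;\,n_1;\,n_2;\,\beta;\,0;\dots;0;\,\chi_j]\in\mathbb R^q,$$

with coordinates numbered $0,\dots,q-1$. Here $\beta$ is the indicator vector of the current state, $\chi_j=1$ for $j<H(N)$, and $\chi_j=-1$ otherwise. The number of padding zeros is chosen below. Note that $\|\Gamma_j\|_\infty\le N+j$.

**Definition 2.** A *layer* is a map $G:\mathbb R^q\to\mathbb R^q$ each of whose coordinates has the form

$$G(v)_i=\max\{v_j+v_k,\;v_{j'}+v_{k'}\},$$

and whose zeroth coordinate is linear, of the form $v_0+v_k$. The indices depend on $i$ and may coincide.

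A layer is monotone, positively homogeneous and 2-Lipschitz in the maximum norm. It also satisfies $G(v+\alpha\mathbf 1)=G(v)+2\alpha\mathbf 1$.

**Proposition 1.** *There are $q\ge4$, $L\ge3$ and layers $G_1,\dots,G_L$, extended periodically in the index, with the following property. Let $\nu\ge2^{L+6}N$ and $R\in\mathbb R$, and let*

$$v^0=\nu\Gamma_0+R\mathbf 1,\qquad \|v^t-G_t(v^{t-1})\|_\infty\le1\quad(t\ge1).\tag{3}$$

*Then the vectors $\xi^j=v^{jL}-v_0^{jL}\mathbf 1$ satisfy*

$$\|\xi^j\|_\infty\le2^{j+1}\nu(N+j),\qquad \chi_j\,\xi^j_{q-1}\ge2^j\nu/3.\tag{4}$$

*Proof.* Call the differences $\xi_i=v_i-v_0$ signals. A layer with $G(v)_0=2v_0$ can copy signals, add two of them, take the maximum of two, or produce zero. A layer with $G(v)_0=v_0+v_k$ copies $\xi_j$ by means of $v_j+v_k$, and produces $-\xi_k$ by means of $2v_0$. Hence any fixed program in the operations $+,-,\max,\min$ is performed on the signals by a composition of layers, provided $q$ is large enough.

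We use the following program $\Phi$. Denote the input signals by $\xi=[0;\omega;\hat n_1;\hat n_2;\hat\beta;\dots]$, and put

$$[\alpha]=\max\{0,\min\{\omega,\,3\alpha-\omega\}\}.$$

If state $s$ tests counter $i$, assign to its nonzero and zero transitions, respectively, the numbers

$$\min\{[\hat\beta_s],[\hat n_i]\},\qquad \min\{[\hat\beta_s],\,\omega-[\hat n_i]\}.$$

The new $\hat\beta_{s'}$ is the sum of these numbers over the transitions into $s'$. The new $\hat n_i$ is the old one plus the sum of these numbers multiplied by the increments of counter $i$. The signal $\omega$ is kept, and the padding is set to zero. The last signal becomes $\omega$ minus twice the new signal of the halting state. Finally, all outputs are doubled. Let $G_1,\dots,G_L$ realize $\Phi$.

Suppose that $\omega>0$ and $\|\xi-\omega\Gamma_j\|_\infty\le\delta\omega$ with $\delta\le1/3$. Then the transition actually taken receives the number $\omega$, and all others receive $0$. Only the counters retain an error. Hence the new value of $\omega$ is $2\omega$, and

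$$\|\Phi(\xi)-2\omega\Gamma_{j+1}\|_\infty\le2\delta\omega.\tag{5}$$

By (3), $\|\xi^{j+1}-\Phi(\xi^j)\|_\infty\le E:=2^{L+1}$. Thus $\omega_j=\xi^j_1$ satisfies $|\omega_{j+1}-2\omega_j|\le E$, and so $2^j\nu/2\le\omega_j\le3\cdot2^j\nu/2$. Put $\delta_j=\|\xi^j-\omega_j\Gamma_j\|_\infty/\omega_j$. Then $\delta_0=0$, and as long as $\delta_j\le1/3$, inequality (5) gives

$$\delta_{j+1}\le\delta_j+\frac{E(2+\|\Gamma_{j+1}\|_\infty)}{\omega_{j+1}}\le\delta_j+\frac{E(N+j+3)}{2^j\nu}.$$

The increments sum to $E(2N+8)/\nu<1/3$. Therefore $\delta_j\le1/3$ for all $j$, and (4) follows. $\square$

## 4 The Case of Regular Extreme Points

We first turn the layers into one quadratic map. Let $Z$ have coordinates $Z_{l,i}$, where $l$ is taken modulo $L$ and $0\le i<q$. With $j,k,j',k'$ the indices occurring in $G_l(\cdot)_i$, put

$$Q(Z)_{l,i}=Z_{l-1,j}Z_{l-1,k}+Z_{l-1,j'}Z_{l-1,k'}.$$

Define also $\mathcal G(V)_l=G_l(V_{l-1})$. For $Z>0$ we have

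$$0\le\log_4Q(Z)-\mathcal G(\log_4Z)\le\tfrac12\mathbf 1.\tag{6}$$

Let $P$ be the family of all one-element and two-element sets of coordinates of $Z$. For $\pi\in P$, let $(\Lambda Z)_\pi$ be the sum of the coordinates in $\pi$. The squares of these sums span all quadratic forms, so there is a rational matrix $D$ with

$$Q(Z)=D\,(\Lambda Z)^2.$$

Two members of $P$ play a special role: $\pi'=\{(0,0)\}$ and $\pi''=\{(0,0),(0,q-1)\}$.

We define the problem through its dual. The dual vector is $u=[u^0;u^1;u^2]$ with $u^a\in\mathbb R^P$, and the group index $a$ is taken modulo 3. Thus $m=3|P|$. Put

$$w^a=\Lambda D\,u^{a+1}.$$

Each pair $(a,\pi)$ is called a *node*. To each node correspond two identical blocks in $K^3$, called *twins*, with dual slack

$$y=[\,1-u^a_\pi;\;1+u^a_\pi;\;2w^a_\pi\,].\tag{7}$$

In every group, the entries of $b$ at $\pi'$ and $\pi''$ equal $3/4$, and the others equal $1/(10|P|)$. There is one further block $x_*\in K^1$, with cost $0$ and column $2b$. Its dual slack is $-2\langle b,u\rangle$.

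The optimal value is $0$, attained at $u=0$ and at $x_*=1/2$ with all other blocks zero. Since twins have equal slacks, it makes no difference below whether Dantzig's rule also inspects the basic blocks.

For $p\in\mathbb R$, the vector $f(p)=\frac12[1+p^2;\,p^2-1;\,-2p]$ lies on the boundary of $K^3$. Omitting the indices of the node, we obtain from (7)

$$\langle y,f(p)\rangle=p^2-2pw-u,\qquad \theta(y)=-\frac{4(u+w^2)}{y^0+\|\bar y\|}.\tag{8}$$

For small $u$, the entering frame vector of $y$ is a positive multiple of $f(\hat p)$, where

$$\hat p=\frac{2w}{1+u+\|\bar y\|}.\tag{9}$$

**Proposition 2.** *Let $p\in\mathbb R^m$ be sufficiently small, and choose one twin of each node. There is a regular extreme point whose nonzero blocks are the chosen twins, equal to positive multiples of the vectors $f(p^a_\pi)$. Its dual vector satisfies*

$$u=p^2-2pw.\tag{10}$$

*If the other twin of a node enters, the pivot exchanges the twins and replaces the corresponding entry of $p$ by (9). If $x_*$ enters, the pivot ends at an optimal solution.*

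*Proof.* By (8), the matrix formed by the $m$ columns $A_if(p^a_\pi)$ tends to the identity as $p\to0$. Since $b>0$, these columns form a feasible basis with positive weights. Equation (10) is the complementarity condition. It gives $u=O(\|p\|^2)$, so the new entry (9) is again small.

Hence the exchanged basis also has positive weights. The two basic points differ by a positive multiple of the pivot direction, and the old twin vanishes at the second one. This is therefore the longest step.

The column of $x_*$ is $2b$. When it enters, all basic weights decrease proportionally and vanish at $x_*=1/2$. $\square$

Now we choose the starting point for the input $N$. Put $\nu=2^{L+6}N$, $V_0=\nu\Gamma_0$ and $V_l=G_l(V_{l-1})$ for $1\le l<L$. For an integer $M\ge50(\|V\|_\infty+1)$, define the scales

$$\tau_0=2M,\qquad \tau_1=3M,\qquad \tau_{k+2}=2\tau_k,\qquad \sigma_k=4^{-\tau_k},\qquad \rho_k=\sigma_k^{0.99}.$$

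Every ratio $\tau_{k+1}/\tau_k$ is $3/2$ or $4/3$, and $\rho_{k+2}=\rho_k^2$. Set

$$Z^0=\sigma_04^V,\qquad Z^1=\sigma_14^V,\qquad Z^2=Q(Z^0).$$

Let $x(N)$ be the point of Proposition 2 in which group $k$ has the parameters $p^k=\Lambda Z^k$, $k=0,1,2$. This point is rational.

In the rest of this section, constants in $O(\cdot)$ depend only on the machine. The symbol $o(1)$ denotes a quantity tending to zero as $M\to\infty$, uniformly in $N$ and in the iteration. We take $M$ larger than a suitable constant.

**Proposition 3.** *Until $x_*$ enters, the run from $x(N)$ under Dantzig's rule consists of phases $n=0,1,\dots$. In phase $n$, each node of group $n \bmod 3$ is exchanged exactly once, and the parameters of this group change from $p^n$ to a vector $p^{n+3}$. With $Z^{k+2}:=D(p^k)^2$, we have*

$$|p^k-\Lambda Z^k|\le\sigma_k^{1/3}\Lambda Z^k,\tag{11}$$

$$\|\log_4(Z^k/\sigma_k)\|_\infty+1\le\tau_k/100,\tag{12}$$

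$$\|\log_4Z^{k+2}-\mathcal G(\log_4Z^k)\|_\infty\le1.\tag{13}$$

*Moreover, let $U\ne\emptyset$ be the set of nodes still to be exchanged in phase $n$. Then the values of $\theta$ for a node $\pi\in U$ and for $x_*$ are, respectively,*

$$-2(p^n_\pi)^2(1+o(1))\qquad\text{and}\qquad-2(1+o(1))\sum_{\pi\in U}b_\pi(p^n_\pi)^2.\tag{14}$$

*Proof.* Initially (11) holds for $k\le2$, and (12) holds for $k\le1$.

Suppose that (11) and (12) hold for some $k$. Then all entries of $Z^k$ and $p^k$ lie in $[\sigma_k^{1.01},\rho_k]$. Consequently,

$$Z^{k+2}=Q(Z^k)+O(\sigma_k^{1/3+1.98}),\qquad Q(Z^k)\ge\sigma_k^{2.02}\mathbf 1.$$

Thus $Z^{k+2}=Q(Z^k)(1+o(1))$, and (6) yields (13). By (13), the left side of (12) at most doubles from $k$ to $k+2$. This proves (12) for $k+2$.

It remains to follow one phase and to prove (11) for the new parameters. We use induction over the pivots. During phase $n$, groups $n+1$ and $n+2$ have the parameters $p^{n+1}$ and $p^{n+2}$. In group $n$, the nodes of $U$ have the parameters $p^n_\pi$, and the other nodes have parameters at most $\rho_{n+3}$. From (10) we obtain successively

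$$u=O(\rho_n^2),\qquad u^{n+2}=O(\rho_n^4),\qquad u^{n+1}=(p^{n+1})^2+O(\rho_{n+1}\rho_n^4).$$

Since $\rho_n^4\le\rho_{n+1}^2$, it follows that

$$w^n=\Lambda Z^{n+3}+O(\rho_{n+1}^3)=O(\rho_{n+1}^2).\tag{15}$$

Observe that $\rho_{n+1}^2\le\sigma_n^{2.64}$, whereas $(p^n_\pi)^2\ge\sigma_n^{2.02}$. At a node $\pi\in U$, both $u$ and $u+w^2$ are therefore equal to $(p^n_\pi)^2(1+o(1))$. At every other node of the three groups, the preceding estimates give $|u|+w^2=O(\rho_{n+1}^2)$.

The denominator in (8) is $2+o(1)$. This proves (14) and shows that Dantzig's rule selects either $x_*$ or a node of $U$.

In the latter case, (9) gives the new parameter $w^n_\pi(1+O(\rho_n^2))$. We have

$$\rho_n^2\le\sigma_{n+3}^{0.66},\qquad \rho_{n+1}^3=\sigma_{n+3}^{1.485},\qquad (\Lambda Z^{n+3})_\pi\ge\sigma_{n+3}^{1.01}.$$

By (15), the relative deviation of the new parameter from $(\Lambda Z^{n+3})_\pi$ is $O(\sigma_{n+3}^{0.47})$. For large $M$ this is less than $\sigma_{n+3}^{1/3}$, which is (11). $\square$

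**Theorem 1.** *There are a problem (1) with rational data and all $n_i\le3$, and a computable sequence of rational extreme points $x(N)$, with the following properties. If the method of [6] with Dantzig's rule starts at $x(N)$, then all non-optimal iterates are regular and have only facet basic blocks, and the objective values decrease strictly to the optimal value. An optimal solution is reached after finitely many pivots if and only if $H(N)<\infty$. In particular, finite convergence is undecidable.*

*Proof.* Consider the sequence $\log_4Z^n$ for $n$ of a fixed parity. Follow the component that has index $l\in\{0,\dots,L-1\}$ at the start and index $l+t$ modulo $L$ after $t$ steps. By (13) and the choice of $V$, it is the tail $v^l,v^{l+1},\dots$ of a sequence satisfying (3). Hence component $0$ of $\log_4Z^n$ is a vector $v^{jL}$ with $j=\lceil\lfloor n/2\rfloor/L\rceil$. By (4),

$$Z^n_{0,q-1}\ge16Z^n_{0,0}\quad\text{if }j<H(N),\qquad Z^n_{0,q-1}\le Z^n_{0,0}/16\quad\text{otherwise}.$$

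In the first case, (11) gives $(p^n_{\pi'})^2\le(p^n_{\pi''})^2/100$. For every nonempty $U$ we then have

$$\sum_{\pi\in U}b_\pi(p^n_\pi)^2\le\Big(\frac34+\frac1{100}+\frac1{10}\Big)\max_{\pi\in U}(p^n_\pi)^2.$$

By (14), $x_*$ is not selected in this phase.

In the second case, (11) gives

$$\tfrac34\big((p^n_{\pi'})^2+(p^n_{\pi''})^2\big)\ge\tfrac43\max\{(p^n_{\pi'})^2,(p^n_{\pi''})^2\}.$$

Thus $x_*$ is preferred to both $\pi'$ and $\pi''$ as long as both belong to $U$. The phase cannot be completed, so $x_*$ enters.

Therefore $x_*$ enters if and only if $H(N)<\infty$. Before it enters, the objective is a positive combination of the squared parameters, so the iterate is not optimal. Every pivot has a positive step and a negative reduced cost. In an infinite run the objective in phase $n$ is $\langle b,u\rangle=O(\rho_n^2)$, which tends to $0$. $\square$

## 5 The Case of Irregular Extreme Points

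Theorem 1 depends on the pivot rule. We now construct a feasible set whose boundary leaves no choice to any rule.

It is convenient to describe this set by cone constraints on affine functions of a free vector $z$. If the values of these functions are taken as the blocks $x_i$, we obtain a problem of the form (1) with an affinely isomorphic feasible set.

Put $d=Lq$ and $\kappa=1/(8d)$. Write $z\in\mathbb R^d$ as $[z^{[1]};\dots;z^{[L]}]$ with $z^{[l]}\in\mathbb R^q$, and let $z^{[0]}=z^{[L]}$. The scalar coordinates $z_a$ and the unit vectors $e_a$ are numbered modulo $d$, so that $z^{[l]}_i=z_a$ for $a=(l-1)q+i+1$. For this $a$ define

$$T_a(z)=\kappa\,G_l(z^{[l-1]})_i+\psi_a(z),\qquad \psi_a(z)=\kappa\Big(\Big(1+\sum_{s\ne a,a+1}z_s^2\Big)^{1/2}-1\Big).$$

Clearly $0\le\psi_a(z)\le\min\{\kappa\|z\|,\|z\|^2\}$, and hence

$$\|T(z)\|_\infty\le\|z\|_\infty/2.\tag{16}$$

Since $L\ge3$, the function $T_a$ does not depend on $z_a$ or $z_{a+1}$. On $\mathbb R^d_+$ it is strictly increasing in every other coordinate.

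We call the inequality $z_a\ge T_a(z)$ *constraint $a$*. It amounts to one cone constraint

$$\big[\,1+z_a/\kappa-z^{[l-1]}_j-z^{[l-1]}_k;\;1;\;(z_s)_{s\ne a,a+1}\,\big]\in K^d\tag{17}$$

for each term of the maximum. Let $\mathcal F_0=\{z:z\ge T(z)\}$.

**Proposition 4.**

*(i) We have $\mathcal F_0\subset\mathbb R^d_+$, and $0$ is the only point at which all $d$ constraints are active.*

*(ii) If constraint $a$ is active at the midpoint of a segment in $\mathcal F_0$, then it is active on the whole segment, and the segment is parallel to $e_{a+1}$.*

*(iii) Suppose that at $z\in\mathcal F_0$ constraint $a-1$ is active and constraint $a$ is not. Lowering $z_a$ to $T_a(z)$ preserves feasibility and keeps constraint $a-1$ active. As soon as $z_a$ has decreased, all constraints other than $a-1$ and $a$ are inactive.*

*Proof.* On $\mathcal F_0$ we have $\min_az_a\ge2\kappa\min_az_a$, so $z\ge0$. The rest of (i) follows from (16).

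For (ii), one of the vectors (17) lies on the boundary of $K^d$ at the midpoint. Along the whole segment it therefore stays on one boundary ray. One of its coordinates equals 1, so the vector is constant. This fixes all coordinates of $z$ except $z_{a+1}$.

Part (iii) follows from the monotonicity of $T$ stated above. $\square$

Next we choose the starting point for the input $N$. Put $c_0=\kappa(2\kappa)^L/(8\sqrt d)$. Take an integer $\nu\ge\max\{2^{L+6}N,\,3L\kappa^{-L}\}$. Put $R=C\nu N^2$, where $C\ge4$ is an integer depending only on the machine, specified in Proposition 6. Take a rational $\eta$ with

$$0<\eta<c_0^2,\qquad 4dR^2\eta<(2\kappa)^{2L}.$$

Since $4\kappa\le1$, this choice ensures that

$$\|z\|_\infty\le2R\eta(2\kappa)^{t-L}\quad\Longrightarrow\quad\psi_a(z)\le\|z\|^2<\eta\kappa^t.\tag{18}$$

Let $v^0=\nu\Gamma_0+R\mathbf 1$. Any sequence with

$$0\le v^t-G_t(v^{t-1})\le\mathbf 1\tag{19}$$

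satisfies

$$2^{t-1}R\,\mathbf 1\le v^t\le2^{t+1}R\,\mathbf 1.\tag{20}$$

Define $z(0)$ by $z^{[l]}=\eta\kappa^lv^l$, where $v^l=G_l(v^{l-1})+\mathbf 1$ for $1\le l\le L$, with one exception. The last three coordinates are determined instead by the equations $z_a=T_a(z)$ for $a=d-2,d-1,d$.

By (18) with $t=L$, these three equations define a map of the box allowed by (19) into itself. This map is a contraction. So there is a unique solution, and it consists of algebraic numbers computable from $N$.

By (18), all other constraints hold strictly at $z(0)$. For the constraints with $l=1$ we use also that $z^{[L]}\le\eta v^0$, which follows from (20). Thus exactly the constraints $d-2,d-1,d$ are active at $z(0)$.

For $k\ge1$, obtain $z(k)$ from $z(k-1)$ by lowering coordinate $k$ to $T_k(z(k-1))$. By Proposition 4(iii), exactly the constraints $k-1$ and $k$ are active at $z(k)$. Between $z(k-1)$ and $z(k)$, only constraint $k-1$ is active. Extend the sequence $v^t$ by

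$$z(jd)^{[l]}=\eta\kappa^{jL+l}v^{jL+l},\qquad j\ge0,\quad1\le l\le L.\tag{21}$$

**Proposition 5.** *The sequence (21) satisfies (19) for all $t\ge1$. Every $z(k)$ is an extreme point of $\mathcal F_0$. A boundary segment of $\mathcal F_0$ that meets the polygonal line $z(0),z(1),\dots$ is contained in one of its links.*

*Proof.* Let $t>L$, and suppose that (19) holds up to $t-1$. While the coordinates corresponding to $v^t$ are being computed, (20) gives $\|z\|_\infty\le2R\eta(2\kappa)^{t-L}$. By (18), the terms $\psi_a$ lie in $[0,\eta\kappa^t]$. This is (19) for $t$.

At $z(k)$ at least two constraints are active, and Proposition 4(ii) assigns different directions to them. Hence $z(k)$ is extreme.

For $k\ge1$, a boundary segment containing $z(k)$ is parallel to $e_k$ or $e_{k+1}$. The direction $-e_k$ violates constraint $k$, and $e_{k+1}$ violates constraint $k-1$. Only the directions of the two adjacent links remain.

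At $z(0)$ the candidates are $\pm e_{d-1}$, $\pm e_d$ and $\pm e_1$. The directions $-e_{d-1},\,e_{d-1},\,-e_d,\,e_d,\,e_1$ violate the constraints $d-1,\,d,\,d,\,d-2,\,d-1$, respectively. Only $-e_1$ remains.

Inside a link only one constraint is active, so a boundary segment through such a point is parallel to the link. It cannot extend past the extreme endpoints. $\square$

The polygonal line performs the computation. To detect halting, consider the linear function

$$\ell(z)=\big(z^{[L]}_{q-1}-z^{[L]}_0\big)+\sum_{l=2}^L\big(z^{[l]}_0-\kappa\,G_l(z^{[l-1]})_0\big).\tag{22}$$

Every term under the summation sign is nonnegative on $\mathcal F_0$.

Let $g\in\mathbb R^d$ have the parts $g^{[l]}=(2\kappa)^l\mathbf 1$, and put $\mu(z)=\langle g,z\rangle/\|g\|^2$. Then $\|z-\mu(z)g\|\le\|z\|$, and $\mu(z)\ge c_0\|z\|$ for $z\ge0$. Fix a rational $\gamma\in(0,c_0)$ and impose the constraint

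$$\big[\,\ell(z)+\mu(z);\;\ell(z)-\mu(z);\;2\gamma(z-\mu(z)g)\,\big]\in K^{d+2}.\tag{23}$$

It says that $\ell(z)\ge0$, $\mu(z)\ge0$ and $\ell(z)\mu(z)\ge\gamma^2\|z-\mu(z)g\|^2$. Its data do not depend on $N$.

**Proposition 6.** *Let $k^*=(H(N)-1)d$. If $C$ is large enough, then for every $k<k^*$ the point $z(k)$ satisfies (23) strictly, and $\ell(z(k))>\|z(k)\|^2$. If $k^*<\infty$, then $\ell(z(k^*))<0$.*

*Proof.* First let $z=z(jd)$. By Propositions 1 and 5, the first term of (22) has the sign $\chi_{j+1}$. Its absolute value is at least

$$B=\eta\kappa^{(j+1)L}\,2^{j+1}\nu/3.$$

The sum in (22) lies in $[0,L\eta\kappa^{jL}]$, and $L\eta\kappa^{jL}<B$ by the choice of $\nu$. This proves the last assertion.

If $j+1<H(N)$, then $\ell(z)\ge B$, and $B>\|z\|^2$ by (18). Furthermore,

$$\|v^{jL+l}-2^lv_0^{jL}\mathbf 1\|_\infty\le2^l(\|\xi^j\|_\infty+1).$$

Compare $z$ with the point $\eta\kappa^{jL}v_0^{jL}g$. By (4) and (20), there are positive constants $c_1,c_2$, depending only on the machine, such that

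$$\|z-\mu(z)g\|\le c_1\eta\kappa^{jL}2^j\nu(N+j),\qquad \mu(z)\ge c_2\eta\kappa^{jL}2^{jL}R.$$

Since $N+j\le2^jN$ and $L\ge3$, another such constant $c_3$ gives

$$\ell(z)\mu(z)\ge\frac{c_3\,2^{j(L-1)}R}{\nu(N+j)^2}\,\|z-\mu(z)g\|^2\ge c_3C\,\|z-\mu(z)g\|^2.$$

The left side is positive, so (23) is strict if $C>\gamma^2/c_3$.

Now let $z=z(k)$ with $jd<k<(j+1)d$ and $j+1<H(N)$. Suppose that the coordinate lowered last belongs to $z^{[l]}$. Then $z^{[l]}_0$ has already been lowered in this pass, and by (20) it has lost at least half of its value.

If $l<L$, the term of (22) with index $l+1$ has grown by at least $\kappa$ times this loss, while the first term is still positive. If $l=L$, then $z^{[L]}_{q-1}$ still has its old value, while $z^{[L]}_0$ has its new one. In both cases (20) gives

$$\ell(z)\ge\tfrac14\kappa R\eta(2\kappa)^{(j+1)L}\ge c_0\|z\|.$$

Hence $\ell(z)\mu(z)\ge c_0^2\|z\|^2>\gamma^2\|z-\mu(z)g\|^2$. Also $\ell(z)>\|z\|^2$, because $\|z\|^2<\eta<c_0^2$. $\square$

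**Theorem 2.** *There is a strictly feasible SOCP problem with rational data, bounded level sets and a unique solution, which has the following properties.*

*(a) Every non-optimal extreme point has an improving edge. Every infinite sequence of improving edges converges linearly to the solution.*

*(b) From each $N$ one can compute an extreme point, with algebraic coordinates, that is joined to the solution by a finite boundary path if and only if $H(N)<\infty$.*

*(c) In that case the least number of segments in such a path is $(H(N)-1)d+1$, and it is attained by a sequence of improving edges.*

*Consequently, for these starting points, finite convergence is undecidable for every pivot rule that follows improving edges, and the finite edge distances to the solution are not bounded by any computable function of $N$.*

*Proof.* Let $\mathcal F$ consist of the points of $\mathcal F_0$ that satisfy (23). We minimize $\sum_az_a$ over $\mathcal F$. By Proposition 4(i), the level sets are bounded and $0$ is the unique solution. A strictly feasible point is obtained by slightly increasing $z_d$ at the midpoint of the first link. Hence the boundary of $\mathcal F$ consists exactly of the feasible points with an active constraint.

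The linear map in (23) is injective. So a feasible segment on which (23) is active lies on a ray issuing from $0$; call such a segment *radial*. Together with Proposition 4(ii), this shows that every proper face of $\mathcal F$ is a point or an edge, and that each edge is radial or parallel to a coordinate axis.

(a) Let $z\ne0$ be extreme. If (23) is active at $z$, then $[z,0]$ is an improving edge. Otherwise some, but not all, of the constraints $1,\dots,d$ are active. Choose $a$ such that constraint $a-1$ is active and constraint $a$ is not. By Proposition 4(iii), lowering $z_a$ gives an improving edge.

An improving radial edge ends at $0$. Hence an infinite sequence of improving edges only lowers coordinates. After an edge that lowers $z_a$, only the constraints $a-1$ and $a$ among $1,\dots,d$ can be active, and $z_a$ cannot be lowered further. The next edge must therefore lower $z_{a+1}$, which requires $z_a=T_a(z)$. By (16), the maximum norm is at least halved in every $d$ steps.

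(b), (c) Start at $z(0)$. If $H(N)=\infty$, then by Proposition 6 and convexity the whole polygonal line satisfies (23) strictly. By Proposition 5, no boundary path can leave it. By (20), it does not contain $0$.

If $H(N)<\infty$, the line satisfies (23) strictly until it meets the boundary of (23) at a point $\hat z$ inside link number $k^*$. A boundary path from $z(0)$ cannot leave the line before $\hat z$, and each of its segments up to that point lies in one link. So it needs at least $k^*$ segments to reach $\hat z$, and one more to reach $0$. The $k^*$ links, the last one shortened, followed by the radial edge $[\hat z,0]$, attain this number.

At every corner of this path the improving edge is unique. Hence all pivot rules follow it. $\square$

The corners of the path are irregular, and at least two blocks are non-interior at each of them. A pivot that enlarges the face of only one block therefore stays in the boundary, so it is covered by parts (b) and (c).

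In Theorem 2 the optimal value is at least approached. Moving the apex of the last cone destroys this property as well.

**Theorem 3.** *There is a strictly feasible SOCP problem with rational data, bounded level sets, a unique solution and optimal value $0$, which has the following property. From each $N$ one can compute an extreme point, with algebraic coordinates, such that:*

*(a) if $H(N)<\infty$, every maximal sequence of improving edges from this point reaches the solution in finitely many steps;*

*(b) if $H(N)=\infty$, the objective exceeds $1$ at every point reachable from it by a finite boundary path.*

*Proof.* Add a variable $\zeta$. In each $T_a$, insert $\zeta^2$ under the square root and subtract $\zeta$ from the whole expression. The proof of Proposition 4(ii) is unchanged: a segment on which constraint $a$ is active is parallel to $e_{a+1}$. Replace (23) by

$$\big[\,\ell(z)+1-\zeta;\;\ell(z)-1+\zeta;\;2z\,\big]\in K^{d+2}.\tag{24}$$

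This says that $\ell(z)\ge0$, $\zeta\le1$ and $\ell(z)(1-\zeta)\ge\|z\|^2$. It implies $\|z\|\le\|\ell\|(1-\zeta)$. For a rational $\varepsilon$ with $0<\varepsilon<1/(\sqrt d\,\|\ell\|)$, minimize

$$1-\zeta+\varepsilon\sum_az_a.$$

On the feasible set this function is at least a positive multiple of $1-\zeta$. So the level sets are bounded, and the unique solution is the apex $(z,\zeta)=(0,1)$ of (24). The apex is feasible because $\kappa<1$. Strict feasibility follows as in Theorem 2.

At $\zeta=0$ the constraints $1,\dots,d$ are the same as before. Hence Proposition 5 applies to the polygonal line with the corners $(z(k),0)$. By Proposition 6, these corners satisfy (24) strictly for $k<k^*$.

If $H(N)=\infty$, no boundary path leaves the line, and on the line the objective exceeds $1$. Otherwise the line meets the boundary of (24) inside link number $k^*$. There the only improving edge is the one leading to the apex. $\square$

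Theorems 2 and 3 depend only on the feasible sets and objectives. A Lorentz cone constraint can be written as a linear matrix inequality in the same variables [1]. Both theorems therefore hold for semidefinite programming as well.

## 6 Conclusion

Finite and infinite convergence of the simplex method for SOCP cannot be distinguished by an algorithm, even on a fixed problem. At regular extreme points this was shown for Dantzig's rule. At irregular points it was shown for all rules that follow improving edges, and the obstruction applies to arbitrary straight steps on the boundary.

The problems and starting points are specially constructed, so the results say nothing about typical data. Theorems 2 and 3 also do not cover curved steps, steps through the interior, or pivots in a lifted formulation such as that of [5]. They show that a method which moves along the feasible set needs some such device if it is to converge from every extreme point.
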